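\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\title{\LARGE \bf A Short Proof of the Execution-Time Certificate\\ for Analog Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\textit{Analog optimization} solves an optimization problem by letting a circuit follow an ordinary differential equation (ODE). For convex nonlinear programs (NLPs), Wu, Adegbege, Song, and Braatz gave a Newton-based ODE that reaches a maximal complementary solution of a homogeneous complementarity problem within any prescribed time $T_p$. Their proof combines Lyapunov, uniqueness, and invariance theorems with the central-path theory of Andersen and Ye. This article gives a proof, under the same hypotheses, that needs none of these results. The residual of the ODE is known in closed form, and one bilinear inequality then yields existence, boundedness, maximal complementarity, and the infeasibility certificate. The only tools assumed are the inverse function theorem and local solvability of smooth ODEs. Three examples show that the original wording needs qualification, and the theorem proved here determines exactly when the original readout rule is correct.
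\end{abstract}

\section{Introduction}
An analog computer integrates an ODE in physical time. When the ODE encodes an optimization problem, its settling time is the execution time, and real-time control requires a bound on that time in advance.

Wu, Adegbege, Song, and Braatz \cite[Thm.~1]{wu2025} provide such a bound for convex NLPs. They embed the optimality conditions, a monotone complementarity problem (MCP), in a homogeneous MCP (HMCP) with two extra variables $\tau$ and $\kappa$, and they apply a rescaled Newton flow with gain $k=\pi/(2T_p)$. Their theorem asserts that every positive initial point is driven to a maximal complementary solution of the HMCP by time $T_p$. The NLP is then declared infeasible if $\tau<\kappa$, and $x/\tau$ is returned as an optimal solution otherwise.

\textbf{Contributions.} This article proves the theorem from first principles. The proof is shorter for three reasons.
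\begin{enumerate}
\item[1)] The residual equation is solved exactly. This replaces the fixed-time Lyapunov lemma, Okamura's uniqueness theorem, and Nagumo's invariance theorem.
\item[2)] The central path is not constructed beforehand. An a priori bound keeps the ODE solvable until its residual vanishes, so no existence theorem for central paths is needed.
\item[3)] Along the trajectory, $\kappa$ is proportional to the residual of the rescaled point in the MCP. Infeasibility detection follows in two lines, without a separating hyperplane.
\end{enumerate}

Read literally, the statement in \cite{wu2025} is false in three respects. The outcome $\tau<\kappa$ can also come from an unbounded NLP. The outcome $\tau=\kappa=0$ can occur. Finally, the trajectory can have several limit points, so the conclusion must be stated for every limit point, as it is in the central-path lemma on which \cite{wu2025} relies. Theorem~\ref{thm_main} makes these three corrections and adds no hypothesis. Section~\ref{sec_examples} shows that each correction is unavoidable.

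\textbf{Related work and method.} The HMCP is due to Andersen and Ye \cite{andersen1999}, whose Theorems 1 and 2 are quoted in \cite{wu2025}. Those theorems rest in turn on the global theory of interior paths \cite{kojima1991,guler1993}: the set of attainable residuals is open and convex, which gives the path and, by separation, the infeasibility certificate. Yoshise \cite{yoshise2006} extends the model to symmetric cones. The later paper \cite{wu2026} repeats the argument of \cite{wu2025} for the Lasso, where no homogenization is needed. Cummins, Santamaria, and O'Donoghue \cite{cummins2026} bound $\tau$ and $\kappa$ along a different, regularized path for quadratic cone programs, using maximal monotone operators.

The individual devices used below have precedents. That a Newton flow preserves the direction of its residual is classical \cite{branin1972}, and positivity is deduced from the residual equation in \cite[Property~2.1]{luo2022}. The arctangent integral appears in \cite{parsegov2012} and \cite[Prop.~2.5]{wu2026}. Continuation from an a priori bound is the usual homotopy argument \cite{kojima1991}. The first two estimates of Lemma~\ref{lem_estimates} adapt those of \cite{andersen1999}, and the second goes back to G\"uler and Ye \cite{gulerye1993}. The rescaling behind the third is familiar from conic self-dual embeddings \cite{luo2000}. The point of this article is that these elementary steps already make a complete proof, so the global theory can be dropped.

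\section{Preliminaries: Fixed-time stable Newton ODE}
Let $\Omega\subset\rr^\ell$ be open, and let $H:\Omega\to\rr^\ell\setminus\{0\}$ be a $\mathcal C^1$ map whose Jacobian $\nabla H$ is invertible everywhere. For $k>0$ and $\xi(0)=\xi^0\in\Omega$, consider
\begin{equation}\label{eq_ode}
\nabla H(\xi)\,\dot\xi=-k\left(\frac{1}{\|H(\xi)\|}+\|H(\xi)\|\right)H(\xi),
\end{equation}
where the norm is Euclidean. Put
\begin{equation}\label{eq_T}
T=\frac{\arctan\|H(\xi^0)\|}{k},\qquad
\theta(t)=\frac{\tan\big(k(T-t)\big)}{\|H(\xi^0)\|}.
\end{equation}
Then $T<\pi/(2k)$, and $\theta$ decreases from $1$ to $0$ on $[0,T]$.

\begin{lemma}\label{lem_flow}
Suppose that, for each $\varepsilon\in(0,1)$, the points $\xi\in\Omega$ with $H(\xi)=\theta H(\xi^0)$ for some $\theta\in[\varepsilon,1]$ lie in a compact subset of $\Omega$. Then \eqref{eq_ode} has a unique solution on $[0,T)$, and
\begin{equation}\label{eq_ray}
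H(\xi(t))=\theta(t)H(\xi^0).
\end{equation}
\end{lemma}
\begin{proof}
By the inverse function theorem, $z=H(\xi)$ is a local $\mathcal C^1$ coordinate. In this coordinate, \eqref{eq_ode} reads $\dot z=-k(\|z\|^{-1}+\|z\|)z$, which is smooth for $z\neq0$. Hence there is a unique maximal solution in $\Omega$, defined on some interval $[0,t_1)$.

The direction of $z$ is constant, and $\rho=\|z\|$ satisfies $\dot\rho=-k(1+\rho^2)$. Thus $\arctan\rho=k(T-t)$, which gives $t_1\le T$ and \eqref{eq_ray}. If $t_1<T$, the solution stays in the compact set given by $\varepsilon=\theta(t_1)$. Its velocity is bounded there, so it has a limit in $\Omega$ at $t_1$ and can be continued. This contradicts maximality.
\end{proof}

\section{Convex NLP to fixed-time stable ODE:\\ a direct proof}\label{sec_proof}
As in \cite{wu2025}, the problem is
\begin{equation}\label{eq_nlp}
\min\ f(x)\quad\text{s.t.}\quad g(x)\le0,\quad x\ge0,
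\end{equation}
where $f$ and the components $g_1,\dots,g_m$ of $g$ are convex and $\mathcal C^2$ on $\rr^n_+$. For $\bar x=\col(x,y)\in\rr^{n+m}_+$, let
\[
\phi(\bar x)=\begin{bmatrix}\nabla f(x)+\sum_{i=1}^m y_i\nabla g_i(x)\\ -g(x)\end{bmatrix}.
\]
The Karush--Kuhn--Tucker (KKT) conditions form the MCP
\begin{equation}\label{eq_mcp}
\bar x\ge0,\qquad \phi(\bar x)\ge0,\qquad \bar x^\top\phi(\bar x)=0.
\end{equation}
If $\bar x$ solves \eqref{eq_mcp}, then $x$ is optimal. Indeed, $x$ is feasible, $y^\top g(x)=0$, and $x$ minimizes the convex function $f+y^\top g$ over $\rr^n_+$.

The symmetric part of $\nabla\phi$ is $\diag(\nabla^2f+\sum_iy_i\nabla^2g_i,\,0)\succeq0$. Integration along segments shows that $\phi$ is monotone:
\begin{equation}\label{eq_monotone}
(p-p')^\top\big(\phi(p)-\phi(p')\big)\ge0\qquad\forall p,p'\ge0.
\end{equation}
MCP \eqref{eq_mcp} is called \textit{strongly infeasible} if
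\[
\delta\triangleq\inf\{\|q-\phi(p)\|:\ p\ge0,\ q\ge0\}
\]
is positive.

\subsection{Homogeneous MCP and one inequality}
Let $N=n+m+1$, and write vectors of $\rr^N$ as $\hat x=\col(\bar x,\tau)$ and $\hat s=\col(\bar s,\kappa)$. Define
\[
\psi(\hat x)=\begin{bmatrix}\tau\phi(\bar x/\tau)\\ -\bar x^\top\phi(\bar x/\tau)\end{bmatrix},\qquad \hat x>0.
\]
With $\odot$ denoting the componentwise product, the HMCP is
\begin{equation}\label{eq_hmcp}
\hat s=\psi(\hat x),\qquad \hat x\odot\hat s=0,\qquad (\hat x,\hat s)\ge0.
\end{equation}
Since $\psi$ is undefined at $\tau=0$, solutions are understood asymptotically in \cite{wu2025,andersen1999}, as limits of positive pairs with $\hat s-\psi(\hat x)\to0$. The following definition is equivalent.

\begin{definition}
Let $G$ be the closure of $\{(u,\psi(u)):u>0\}$. A \emph{solution} of HMCP \eqref{eq_hmcp} is a nonnegative point of $G$. It is \emph{maximal complementary} if no solution has more positive components.
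\end{definition}

\begin{lemma}\label{lem_pair}
For all $(u,w),(u',w')\in G$,
\begin{equation}\label{eq_pair}
u^\top w=0,\qquad u^\top w'+u'^\top w\le0.
\end{equation}
\end{lemma}
\begin{proof}
For positive $u=\tau\col(p,1)$ and $u'=\tau'\col(p',1)$,
\[
u'^\top\psi(u)=\tau\tau'\,(p'-p)^\top\phi(p).
\]
Taking $u'=u$ gives the equality. Adding the same formula with $u$ and $u'$ exchanged gives the inequality, by \eqref{eq_monotone}. Both pass to the closure.
\end{proof}

In particular, every solution satisfies $u\odot w=0$. Also, \eqref{eq_pair} gives $(u-u')^\top(w-w')\ge0$. Thus $\psi$ is monotone, and $d^\top\nabla\psi(u)\,d\ge0$ for all $u>0$ and all $d$.

\subsection{From HMCP back to MCP and NLP}
Because $\phi$ is continuous on $\rr^{n+m}_+$, the points of $G$ with $\tau>0$ are exactly the positive multiples of
\[
\gamma(p)\triangleq\left(\begin{bmatrix}p\\1\end{bmatrix},\begin{bmatrix}\phi(p)\\-p^\top\phi(p)\end{bmatrix}\right),\qquad p\ge0.
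\]
Moreover, $\gamma(p)\ge0$ if and only if $p$ solves MCP \eqref{eq_mcp}.

\begin{lemma}\label{lem_readout}
Let $(\bar x,\tau,\bar s,\kappa)$ solve HMCP \eqref{eq_hmcp}.
\begin{itemize}
\item[i)] If $\tau>0$, then $\bar x/\tau$ solves MCP \eqref{eq_mcp}, so $x/\tau$ is optimal for NLP \eqref{eq_nlp}.
\item[ii)] If $\kappa>0$, then $\delta>0$, and NLP \eqref{eq_nlp} is infeasible or unbounded below.
\end{itemize}
\end{lemma}
\begin{proof}
In case i), the solution equals $\tau\gamma(\bar x/\tau)$, so $\gamma(\bar x/\tau)\ge0$.

In case ii), $\tau=0$. Applying \eqref{eq_pair} to the solution and $\gamma(p)$, and dropping the term $p^\top\bar s\ge0$, gives the certificate
\begin{equation}\label{eq_certificate}
\bar x^\top\phi(p)\le-\kappa\qquad\forall p\ge0.
\end{equation}
Hence $\bar x^\top(q-\phi(p))\ge\kappa$ for all $p,q\ge0$, and so $\delta>0$. For $p=\col(x',y')$, \eqref{eq_certificate} reads
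\[
x^\top\nabla f(x')+\sum_iy_i'\,x^\top\nabla g_i(x')\le-\kappa+y^\top g(x').
\]
Letting $y_i'\to\infty$ shows that $x^\top\nabla g_i\le0$ on $\rr^n_+$. Taking $y'=0$ shows that $x^\top\nabla f\le-\kappa$ on the feasible set. So if a feasible point exists, the ray from it in the direction $x$ is feasible, and $f\to-\infty$ along that ray.
\end{proof}

\subsection{HMCP to the execution-time certificate}
The ODE of \cite[Thm.~1]{wu2025}, whose exponent parameter is $\mu=2$, is \eqref{eq_ode} with
\begin{equation}\label{eq_H}
\xi=(\hat x,\hat s),\quad \Omega=\rr^{2N}_{++},\quad
H(\xi)=\begin{bmatrix}\psi(\hat x)-\hat s\\ \hat x\odot\hat s\end{bmatrix}.
\end{equation}
Fix $\xi^0=(\hat x^0,\hat s^0)>0$, and let
\[
r=\hat s^0-\psi(\hat x^0),\qquad a=\hat x^0\odot\hat s^0>0,\qquad c=\textstyle\sum_ia_i.
\]
The equation $H(\xi)=\theta H(\xi^0)$ then becomes
\begin{equation}\label{eq_path}
\hat s-\psi(\hat x)=\theta r,\qquad \hat x\odot\hat s=\theta a.
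\end{equation}

\begin{lemma}\label{lem_estimates}
If $(\hat x,\hat s)>0$ satisfies \eqref{eq_path} with $0<\theta\le1$, then
\begin{itemize}
\item[i)] $r^\top\hat x=c$ and $(\hat s^0)^\top\hat x+(\hat x^0)^\top\hat s\le2c$;
\item[ii)] for every solution $(u,w)$ of HMCP \eqref{eq_hmcp} and every $i$,
\[
a_iu_i\le(r^\top u)\,\hat x_i,\qquad a_iw_i\le(r^\top u)\,\hat s_i;
\]
\item[iii)] $a_N\delta\le\|r\|\,\kappa$.
\end{itemize}
\end{lemma}
\begin{proof}
The point $(\hat x,\hat s-\theta r)$ lies in $G$. Lemma~\ref{lem_pair} therefore gives $\theta r^\top\hat x=\hat x^\top\hat s=\theta c$ and
\begin{equation}\label{eq_key}
w^\top\hat x+u^\top\hat s\le\theta\,r^\top u\qquad\forall(u,w)\in G.
\end{equation}

To prove i), note that $r^\top\hat x^0=c$ as well, and take $(u,w)=(\hat x^0,\hat s^0-r)$ in \eqref{eq_key}:
\[
(\hat s^0)^\top\hat x+(\hat x^0)^\top\hat s\le r^\top\hat x+\theta r^\top\hat x^0=(1+\theta)c.
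\]

To prove ii), note that all terms on the left of \eqref{eq_key} are now nonnegative. Hence $u_i\hat s_i\le\theta r^\top u$ and $w_i\hat x_i\le\theta r^\top u$. Multiply these by $\hat x_i/\theta$ and $\hat s_i/\theta$, respectively.

To prove iii), divide the first $N-1$ equations of \eqref{eq_path} by $\tau$ and use $\tau\kappa=\theta a_N$:
\[
\delta\le\big\|\bar s/\tau-\phi(\bar x/\tau)\big\|\le\frac{\theta}{\tau}\|r\|=\frac{\kappa}{a_N}\|r\|.\qedhere
\]
\end{proof}

As in the proof in \cite{wu2025}, fixed-time stability refers to the residual $H$, and the flow stops once $H$ vanishes. A \textit{terminal state} is a limit point of $\xi(t)$ as $t\uparrow T$. If the trajectory converges, its terminal state is the value held at time $T_p$.

\begin{theorem}\label{thm_main}
Let $\xi^0=(\hat x^0,\hat s^0)>0$, $T_p>0$, and $k=\pi/(2T_p)$, so that
\[
T=\frac{2T_p}{\pi}\arctan\|H(\xi^0)\|<T_p.
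\]
Then ODE \eqref{eq_ode}, \eqref{eq_H} has a unique trajectory on $[0,T)$. The trajectory is positive and bounded, and its residual norm $\tan(k(T-t))$ decreases to zero at time $T$. Terminal states exist, and each is a maximal complementary solution of HMCP \eqref{eq_hmcp}. At every terminal state:
\begin{itemize}
\item[i)] $\tau>\kappa$ if and only if MCP \eqref{eq_mcp} has a solution. In this case $x/\tau$ is optimal for NLP \eqref{eq_nlp}.
\item[ii)] $\tau<\kappa$ if and only if MCP \eqref{eq_mcp} is strongly infeasible. In this case NLP \eqref{eq_nlp} is infeasible or unbounded below.
\item[iii)] In the remaining case, $\tau=\kappa=0$.
\end{itemize}
\end{theorem}
\begin{proof}
First, we check the hypotheses of Lemma~\ref{lem_flow}. On $\Omega$, the map $H$ is $\mathcal C^1$ and nonzero. If $(d,d')$ is in the kernel of $\nabla H$, then $d'=\nabla\psi(\hat x)d$ and $\hat s_id_i+\hat x_id_i'=0$ for all $i$. Hence
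\[
0\le d^\top d'=-\sum_i\frac{\hat s_i}{\hat x_i}\,d_i^2,
\]
so $d=d'=0$ and $\nabla H$ is invertible. By Lemma~\ref{lem_estimates}\,i), the coordinates of all positive solutions of \eqref{eq_path} with $0<\theta\le1$ are at most some constant $M$. If $\theta\ge\varepsilon$, then $\hat x_i\hat s_i=\theta a_i$ shows that they are also at least $\varepsilon\min_ia_i/M$. Thus Lemma~\ref{lem_flow} applies. The trajectory exists uniquely on $[0,T)$, is positive and bounded, and satisfies \eqref{eq_path} with $\theta=\theta(t)$.

Second, boundedness gives a terminal state. Every terminal state is a nonnegative limit of points $(\hat x,\hat s-\theta r)\in G$, so it solves HMCP \eqref{eq_hmcp}. The estimates of Lemma~\ref{lem_estimates} do not involve $\theta$, so they hold in the limit. By estimate ii), a component that is positive in some solution is positive in the terminal state. This proves maximality.

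Third, $\tau\kappa=0$ at a terminal state, so the three cases are $\tau>0$, $\kappa>0$, and $\tau=\kappa=0$. If $p$ solves MCP \eqref{eq_mcp}, then estimate ii) applied to $\gamma(p)$ gives $\tau>0$. If $\delta>0$, then estimate iii) gives $\kappa>0$. Lemma~\ref{lem_readout} gives both converses and the conclusions about NLP \eqref{eq_nlp}.
\end{proof}

The next two remarks compare Theorem~\ref{thm_main} with the wording of \cite{wu2025}. They are not part of its proof.

\begin{remark}[The original readout rule]
By Theorem~\ref{thm_main}, the rule of \cite{wu2025} is correct exactly when the NLP has a KKT point, or is infeasible with $\delta>0$. The latter holds whenever $\inf_{x\ge0}\max_ig_i(x)>0$, since this infimum is at most $\delta$. On every other instance, the rule either calls a feasible problem infeasible or divides by zero.
\end{remark}

\begin{remark}[Convergence to one point]\label{rem_limit}
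If MCP \eqref{eq_mcp} has exactly one solution $p$, then the trajectory converges. Each terminal state is a multiple of $\gamma(p)$, and $r^\top\hat x=c$ fixes the multiple.

The trajectory also converges if $f$ and $g$ are definable in the real field with exponentiation. This covers linear and quadratic programs and all examples in \cite{wu2025}. The argument is a known one for central paths \cite{grana2002}. If $(\hat x,\hat s)$ and $(u,w)$ are positive solutions of \eqref{eq_path} for the same $\theta$, monotonicity of $\psi$ gives $\sum_i(\hat x_i-u_i)(\hat s_i-w_i)\ge0$. Since $\hat x_i\hat s_i=u_iw_i$, the $i$th term is negative unless $\hat x_i=u_i$, so the two solutions coincide. Each coordinate is therefore a bounded definable function of $\theta\in(0,1]$. The exponential field is o-minimal \cite{wilkie1996}, and a definable function of one variable in an o-minimal structure is monotone on each of finitely many intervals partitioning its domain \cite[Ch.~3]{dries1998}. Hence each coordinate has a limit as $\theta\downarrow0$.
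\end{remark}

\section{Examples}\label{sec_examples}
The following examples satisfy all hypotheses of \cite[Thm.~1]{wu2025}. Each shows that one of the three corrections is necessary.

\subsection{A feasible NLP with $\tau<\kappa$}
Let $n=m=1$ and $f(x)=g(x)=-x$. The first component of $\phi$ is $-1-y\le-1$, so $\delta\ge1$. Every terminal state has $\tau<\kappa$. The NLP is feasible and unbounded below.

\subsection{A solvable NLP with $\tau=\kappa=0$}
Let $n=m=1$, $f(x)=-x$, and $g(x)=x^2$, so that $x=0$ is optimal. The vector $\phi=\col(2xy-1,-x^2)$ is never nonnegative, so the MCP has no solution. It tends to zero along $y=1/(2x)$ as $x\downarrow0$, so $\delta=0$. Every terminal state therefore has $\tau=\kappa=0$, and $x/\tau$ is undefined.

\subsection{A trajectory without a limit}
Oscillating central paths were exhibited by Gilbert, Gonzaga, and Karas \cite{gilbert2005}. Here is an explicit instance for the present ODE. Let
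\[
f(x)=\frac{b(x_2)^2}{1+x_1},\qquad g(x)=x_1-1,
\]
where $b(x_2)=x_2^2(2+\sin L)$, $L=\ln x_2$, and $b(0)=0$. For $x_2>0$,
\[
\begin{aligned}
b'&=x_2(4+2\sin L+\cos L),\\
b''&=4+\sin L+3\cos L>0.
\end{aligned}
\]
Thus $b$ is nonnegative and convex. The function $\beta^2/\sigma$ is jointly convex for $\sigma>0$ and nondecreasing in $\beta\ge0$, so $f$ is convex on $\rr^2_+$. It is $\mathcal C^2$ there because the $j$th derivative of $b^2$ is $O(x_2^{4-j})$.

Start from $x=(\tfrac12,1)$, $y=2$, $\tau=\kappa=1$, and $\bar s=\phi(\bar x)=\col(\tfrac29,\tfrac{40}{3},\tfrac12)$. Only the last component of $r$ is nonzero, so $r^\top\hat x=c$ forces $\tau\equiv1$. Then \eqref{eq_path} gives $0<x_1<1$ and
\[
y-\frac{b^2}{(1+x_1)^2}=\frac{\theta a_1}{x_1},\quad
\frac{2x_2bb'}{1+x_1}=\theta a_2,\quad
y=\frac{\theta a_3}{1-x_1}.
\]
Eliminating $y$ and $\theta$ yields
\begin{equation}\label{eq_oscillation}
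a_3\frac{1+x_1}{1-x_1}-a_1\frac{1+x_1}{x_1}=\frac{a_2(2+\sin L)}{2(4+2\sin L+\cos L)}.
\end{equation}
The middle equation gives $x_2^4\le x_2bb'\le\theta a_2$, so $L$ tends continuously to $-\infty$ as $t\uparrow T$. The right side of \eqref{eq_oscillation} equals $a_2/5$ at even multiples of $\pi$ and $a_2/3$ at odd multiples. The left side is strictly increasing in $x_1\in(0,1)$. Hence $x_1$ takes two fixed distinct values at times arbitrarily close to $T$.

Every terminal state gives an optimal solution, as Theorem~\ref{thm_main} guarantees. However, the trajectory has no continuous extension to time $T$, and hence none to time $T_p$.

\section{Conclusion: limitations and future work}
The execution-time certificate of \cite{wu2025} follows from the exact residual \eqref{eq_ray} and the bilinear inequality \eqref{eq_pair}. The same argument gives the exact settling time and identifies the instances on which each readout occurs.

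\textbf{Discussion.} Apart from the conclusions about NLP \eqref{eq_nlp} itself, the proof uses only that $\phi$ is monotone, continuous on the orthant, and $\mathcal C^1$ in its interior. It therefore applies to every MCP with these properties.

\textbf{Limitations.} The result concerns the exact ODE. It does not address noise, finite precision, or bandwidth in an analog circuit. For general $\mathcal C^2$ data, the trajectory approaches the set of maximal complementary solutions but need not select one of them.

\textbf{Future work.} The estimates of Lemma~\ref{lem_estimates} hold at every instant before settling. It would be useful to know how much of them survives bounded disturbances, since that would allow a certified readout from imperfect hardware.

\begin{thebibliography}{99}

\bibitem{wu2025}
L.~Wu, A.~Adegbege, Y.~Song, and R.~D. Braatz, ``Arbitrarily small execution-time certificate: What was missed in analog optimization,'' arXiv:2505.10366, 2025.

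\bibitem{andersen1999}
E.~D. Andersen and Y.~Ye, ``On a homogeneous algorithm for the monotone complementarity problem,'' \emph{Math. Program.}, vol.~84, pp. 375--399, 1999.

\bibitem{kojima1991}
M.~Kojima, N.~Megiddo, and T.~Noma, ``Homotopy continuation methods for nonlinear complementarity problems,'' \emph{Math. Oper. Res.}, vol.~16, pp. 754--774, 1991.

\bibitem{guler1993}
O.~G\"uler, ``Existence of interior points and interior paths in nonlinear monotone complementarity problems,'' \emph{Math. Oper. Res.}, vol.~18, pp. 128--147, 1993.

\bibitem{yoshise2006}
A.~Yoshise, ``Interior point trajectories and a homogeneous model for nonlinear complementarity problems over symmetric cones,'' \emph{SIAM J. Optim.}, vol.~17, pp. 1129--1153, 2006.

\bibitem{wu2026}
L.~Wu, Y.~Che, W.~G.~Y. Tan, E.~Iliakis, R.~D. Braatz, and J.~Drgo\v{n}a, ``Fixed-time-stable ODE representation of Lasso,'' arXiv:2604.02069, 2026.

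\bibitem{cummins2026}
M.~Cummins, M.~Santamaria, and B.~O'Donoghue, ``Strongly monotone central path equations for quadratic cone programs,'' arXiv:2611.18403, 2026.

\bibitem{branin1972}
F.~H. Branin, ``Widely convergent method for finding multiple solutions of simultaneous nonlinear equations,'' \emph{IBM J. Res. Develop.}, vol.~16, pp. 504--522, 1972.

\bibitem{luo2022}
X.-L. Luo, S.~Zhang, and H.~Xiao, ``Residual regularization path-following methods for linear complementarity problems,'' arXiv:2205.10727, 2022.

\bibitem{parsegov2012}
S.~Parsegov, A.~Polyakov, and P.~Shcherbakov, ``Nonlinear fixed-time control protocol for uniform allocation of agents on a segment,'' in \emph{Proc. 51st IEEE Conf. Decision and Control}, 2012, pp. 7732--7737.

\bibitem{gulerye1993}
O.~G\"uler and Y.~Ye, ``Convergence behavior of interior-point algorithms,'' \emph{Math. Program.}, vol.~60, pp. 215--228, 1993.

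\bibitem{luo2000}
Z.-Q. Luo, J.~F. Sturm, and S.~Zhang, ``Conic convex programming and self-dual embedding,'' \emph{Optim. Methods Softw.}, vol.~14, pp. 169--218, 2000.

\bibitem{grana2002}
L.~M. Gra\~na Drummond and Y.~Peterzil, ``The central path in smooth convex semidefinite programs,'' \emph{Optimization}, vol.~51, pp. 207--233, 2002.

\bibitem{wilkie1996}
A.~J. Wilkie, ``Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function,'' \emph{J. Amer. Math. Soc.}, vol.~9, pp. 1051--1094, 1996.

\bibitem{dries1998}
L.~van den Dries, \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem{gilbert2005}
J.~C. Gilbert, C.~C. Gonzaga, and E.~Karas, ``Examples of ill-behaved central paths in convex optimization,'' \emph{Math. Program.}, vol.~103, pp. 63--94, 2005.

\end{thebibliography}
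\end{document}
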